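\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf CONVEX REFORMULATIONS OF MONOTONE STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS:\\ SEMIDEFINITE IN DEGREE TWO, INTRACTABLE IN DEGREE THREE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
A monotone stochastic variational inequality (SVI) problem is equivalent to the minimization of a convex gap function. We ask when this equivalence yields a tractable convex program, and find a sharp threshold in the degree of the map. Every monotone quadratic problem over a polytope is an explicit semidefinite program with two matrix inequalities of order $n+1$, whose data are linear in the map. For cubic maps, no convex function that lies between the dual and primal gap functions, even up to a constant factor, can be evaluated in polynomial time unless $\mathrm P=\mathrm{NP}$. Unconditionally, there are explicit cubic problems for which every such reformulation over semidefinite cones and arbitrary three-dimensional cones has size $2^{\Omega(n^{1/14})}$. The hard problems are strongly monotone and easy to solve. The hardness of evaluation separates monotone problems from convex-concave saddle-point problems, which have tractable convex gap functions in every fixed degree.

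\section{INTRODUCTION}
Monotone variational inequalities give a common description of convex programs, saddle-point problems and many Nash games (Facchinei and Pang 2003). Given a nonempty compact convex set $X\subset\R^n$ and a continuous monotone map $F$, the problem VI$(X,F)$ asks for an $x\in X$ with
\begin{equation}\label{vi}
\ip{F(x)}{z-x}\ge0\qquad\forall z\in X.
\end{equation}
In the stochastic problem SVI$(X,F)$, the map is an expectation $F(x)\triangleq\E[G(x,\xi)]$. The quality of a candidate is usually measured by the dual and primal gap functions
\begin{equation}\label{gaps}
g(x)\triangleq\max_{z\in X}\ip{F(z)}{x-z},\qquad
\bar g(x)\triangleq\max_{z\in X}\ip{F(x)}{x-z}.
\end{equation}
They satisfy $0\le g\le\bar g$ on $X$, and each vanishes exactly at the solutions of \eqref{vi}.

Schemes for these problems closely parallel those for convex minimization. Juditsky et al.\ (2011) obtained a rate of $\mathcal O(1/\sqrt k)$ in terms of $g$. Iusem et al.\ (2017) and Jalilzadeh and Shanbhag (2019) used growing sample sizes to recover deterministic rates, and Chen and Luo (2024) obtained a near-optimal oracle complexity for the residual of unconstrained problems. Our starting point is an observation of Jalilzadeh and Shanbhag (2019). They note that a monotone SVI lacks a natural objective, that it can nonetheless be recast as a nonsmooth stochastic convex problem, and that the best known rates for the two classes agree.

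It is not clear that this recasting can be carried out. The function $g$ is convex, but evaluating it requires a nonconcave maximization. The function $\bar g$ and its regularization (Fukushima 1992) are easy to evaluate, but are generally nonconvex (see Pappalardo et al.\ 2016). Tractable reformulations are known for affine maps and for some special nonlinear maps (Nesterov and Nemirovskii 1994, Section 7.4; Aghassi et al.\ 2006). The closest work is that of Juditsky and Nemirovski (2022), who build a calculus of conic representations in order to extend disciplined convex programming to monotone variational inequalities. They point out how little is understood about which nonaffine, nonpotential problems are well structured. We study this question through the following notion.

\begin{definition}\label{def}
For $K\ge1$, a \textit{convex $K$-gap function} for VI$(X,F)$ is a convex function $h:X\to\R$ with $g\le h\le K\bar g$. When $K=1$ we call $h$ a \textit{convex gap function}.
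\end{definition}

Thus every $\epsilon$-minimizer of $h$ has dual gap at most $\epsilon$, and every point with primal gap at most $\epsilon$ is a $K\epsilon$-minimizer of $h$. Some quantitative requirement is needed, since otherwise one could first solve the problem and then minimize the distance to its solution. The standard constructions all have $K=1$. They include the optimality gap of a convex program, the duality gap of a saddle-point problem, the gap function of Nesterov and Scrimali (2011) used by Jalilzadeh and Shanbhag (2019), and the functions obtained from conic or Fitzpatrick representations (Remark \ref{rem:rep}). To our knowledge, the following results are new.

\smallskip
\textbf{(I). Semidefinite reformulations for quadratic SVIs.} In Section \ref{sec:quad}, we show that every monotone quadratic map on a polytope has a convex gap function given by a small semidefinite program. No structure beyond monotonicity of the expected map is required. This holds although $g$ itself is NP-hard to approximate for such maps.

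\smallskip
\textbf{(II). Lower bounds for cubic problems.} In Section \ref{sec:cubic}, we show that for every fixed $K$, evaluating any choice of convex $K$-gap functions for cubic maps in polynomial time would imply $\mathrm P=\mathrm{NP}$. We then allow unlimited effort in designing the reformulation. For explicit cubic maps and $K=1$, every conic reformulation has size $2^{\Omega(n^{1/14})}$. For another explicit family, small circuits for any convex gap functions would give small circuits for integer factoring. In all of these statements the map is known exactly, so more samples cannot remove the obstruction.

\section{SEMIDEFINITE REFORMULATIONS FOR QUADRATIC SVI PROBLEMS}\label{sec:quad}
This section extends to nonpotential maps the moment arguments used for convex polynomial minimization by Lasserre (2009) and Helton and Nie (2010), and for cubic objectives by Ahmadi and Zhang (2022). We make two assumptions.

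\begin{assumption}\label{as:X}
The set $X=\{x\in\R^n: Cx\le d\}$ is a polytope with nonempty interior.
\end{assumption}

\begin{assumption}\label{as:F}
The components of $G(\cdot,\xi)$ are polynomials of degree at most two with integrable coefficients, and $F=\E[G(\cdot,\xi)]$ is monotone on $X$.
\end{assumption}

The interior condition costs nothing. If $x_0+Uy$ parametrizes the affine hull of $X$, then $y\mapsto U^TF(x_0+Uy)$ is quadratic and monotone and has the same gap functions.

Write $F(x)=b+Ax+\mathcal Q(xx^T)$, where $\mathcal Q(Y)_i\triangleq\tr(Q_iY)$ for symmetric matrices $Q_1,\dots,Q_n$. Let $S(x)\triangleq\frac12(\nabla F(x)+\nabla F(x)^T)$. This matrix is affine in $x$, and monotonicity gives $S(x)\succeq0$ on $X$. For a symmetric matrix $Y$ and a scalar $\tau$, define
\begin{align*}
v(x,Y)&\triangleq b+Ax+\mathcal Q(Y),\qquad
t(x,Y,\tau)\triangleq\ip bx+\tr(AY)+\tau,\\
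\mathcal S(x,Y)&\triangleq\tfrac12(A+A^T)x+\mathcal Q(Y)+\textstyle\sum_{i}Q_iYe_i,\\
\mathcal B(x,Y,\tau)&\triangleq
\begin{bmatrix}S(x)&\mathcal S(x,Y)\\ \mathcal S(x,Y)^T&\tr(AY)+2\tau\end{bmatrix}.
\end{align*}
We call $(y,\,yy^T,\,\ip{\mathcal Q(yy^T)}{y})$ the \textit{lift} of $y\in\R^n$. Direct substitution shows that at the lift of $y$,
\begin{equation}\label{lift}
v=F(y),\qquad t=\ip{F(y)}y,\qquad
\mathcal B=\begin{bmatrix}I&y\end{bmatrix}^TS(y)\begin{bmatrix}I&y\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:quad}
Suppose Assumptions \ref{as:X} and \ref{as:F} hold. If $Y\succeq xx^T$ and $\mathcal B(x,Y,\tau)\succeq0$, then
\begin{equation}\label{rep}
t(x,Y,\tau)-\ip{v(x,Y)}z\ \ge\ \ip{F(z)}{x-z}\qquad\forall z\in X.
\end{equation}
\end{lemma}

\begin{proof}
Since $S$ is affine, the trapezoidal rule is exact along every segment. Hence for all $y,z\in\R^n$,
\begin{equation}\label{trap}
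\ip{F(y)-F(z)}{y-z}=\tfrac12(y-z)^TS(y)(y-z)+\tfrac12(y-z)^TS(z)(y-z).
\end{equation}
Fix $z$. We claim that for all $(x,Y,\tau)$,
\begin{equation}\label{ident}
t-\ip vz-\ip{F(z)}{x-z}
=\tfrac12\begin{bmatrix}-z\\1\end{bmatrix}^T\!\mathcal B\begin{bmatrix}-z\\1\end{bmatrix}
+\tfrac12\tr\big(S(z)(Y-xz^T-zx^T+zz^T)\big).
\end{equation}
Both sides are affine in $(x,Y,\tau)$, and $\tau$ has coefficient one on each. Their difference is therefore an affine function of $(x,Y)$ alone. By \eqref{lift} and \eqref{trap}, it vanishes at every pair $(y,yy^T)$. These pairs affinely span the space of all $(x,Y)$, so \eqref{ident} holds.

The first term on the right of \eqref{ident} is nonnegative because $\mathcal B\succeq0$. For $z\in X$ so is the second, because $S(z)\succeq0$ and $Y-xz^T-zx^T+zz^T=(Y-xx^T)+(x-z)(x-z)^T\succeq0$.
\end{proof}

We can now state the reformulation:
\begin{equation}\label{sdp}\tag{\textbf{Q-SDP}}
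\begin{aligned}
\min_{x,Y,\tau,\lambda}\quad& t(x,Y,\tau)+\ip d\lambda\\
\text{subject to}\quad& Cx\le d,\qquad \lambda\ge0,\qquad v(x,Y)+C^T\lambda=0,\\
&\begin{bmatrix}Y&x\\x^T&1\end{bmatrix}\succeq0,\qquad \mathcal B(x,Y,\tau)\succeq0.
\end{aligned}
\end{equation}

\begin{theorem}[Exactness of \eqref{sdp}]\label{thm:quad}
Suppose Assumptions \ref{as:X} and \ref{as:F} hold. For $x\in X$, let $h(x)$ be the infimum in \eqref{sdp} with $x$ held fixed.

\noindent(i) The function $h$ is a convex gap function for SVI$(X,F)$.

\noindent(ii) The optimal value of \eqref{sdp} is zero and is attained. The $x$-components of its optimal solutions are exactly the solutions of SVI$(X,F)$.
\end{theorem}

\begin{proof}
(i) The function $h$ is a partial infimum of a linear function over a convex set, so it is convex. For a feasible $(x,Y,\tau,\lambda)$ and $z\in X$, we have $\ip d\lambda\ge\ip{Cz}\lambda=-\ip vz$. Lemma \ref{lem:quad} then gives $t+\ip d\lambda\ge\ip{F(z)}{x-z}$, and so $h\ge g$. Conversely, the lift of $x\in X$ satisfies both matrix inequalities by \eqref{lift}. Linear programming duality provides $\lambda\ge0$ with $C^T\lambda=-F(x)$ and $\ip d\lambda=\max_{z\in X}\ip{-F(x)}z$. The resulting feasible point has objective value $\bar g(x)$, and so $h\le\bar g$.

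(ii) Every feasible point has objective value at least $g(x)\ge0$, so a value of zero forces $x$ to be a solution. A solution exists because $X$ is compact. For any solution $x$, the feasible point constructed in (i) has value $\bar g(x)=0$.
\end{proof}

\begin{remark}
The functions $t$, $v$ and $\mathcal B$ are linear in $(b,A,Q_1,\dots,Q_n)$. Each is therefore the expectation of the same function formed from $G(\cdot,\xi)$. Hence \eqref{sdp} is a stochastic convex program with an expectation-valued objective and constraints. The sampled maps need not be monotone.
\end{remark}

\begin{remark}\label{rem:rep}
Consider any convex set of triples $(x,v,t)$ that satisfy \eqref{rep} and include $(x,F(x),\ip{F(x)}x)$ for all $x\in X$. As above, minimizing $t+\max_{z\in X}\ip{-v}z$ over $(v,t)$ gives a convex gap function. The representations of Juditsky and Nemirovski (2022) are conic sets of this kind, so Lemma \ref{lem:quad} adds all monotone quadratic maps to their calculus.

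Similarly, let $\chi(x,v)\ge\ip xv$ be a closed convex function with equality on the graph of $F+\mathcal N_X$. Then $\chi(\cdot,0)$ is a convex gap function. Indeed, $\chi(\cdot,0)\ge g$ by the minimality theorem of Fitzpatrick (1988). For the upper bound, let $z$ attain $\bar g(x)$, average the graph points $(x,F(x))$ and $(z,F(z)-\frac{1-\epsilon}{\epsilon}F(x))$ with weights $1-\epsilon$ and $\epsilon$, and let $\epsilon\to0$.
\end{remark}

\section{LOWER BOUNDS FOR CUBIC PROBLEMS}\label{sec:cubic}
A \textit{cubic problem} consists of a polytope $X$, given by rational linear constraints, and a map $F$ that is monotone on $X$ and whose components are explicitly listed rational polynomials of degree at most three. Such a problem is an SVI with a single scenario, so our lower bounds also apply to the stochastic class. Section \ref{sec:review} recalls the two external results we need, and Section \ref{sec:gadget} introduces the basic construction. Sections \ref{sec:np} and \ref{sec:size} prove the lower bounds.

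\subsection{A Review of Label Cover and Positive Semidefinite Rank}\label{sec:review}
A \textit{label cover} instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The \textit{value} is the largest fraction of edges that one labeling satisfies. Throughout, a \textit{formula} is a Boolean formula in conjunctive normal form with no variable repeated in a clause. Its set of satisfying assignments is denoted by $\Sat(\cdot)$.

\begin{theorem}[Arora et al.\ 1998; Raz 1998]\label{thm:pcp}
For every $\theta>0$, there are an alphabet $\Sigma$ and a polynomial-time map from formulas to label cover instances over $\Sigma$ such that satisfiable formulas have value $1$ and unsatisfiable formulas have value at most $\theta$.
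\end{theorem}

The \textit{psd rank} of a nonnegative matrix $N$ is the least $r$ such that $N_{ij}=\tr(Z_iZ_j')$ for some $Z_i,Z_j'\in\mathbb S^r_+$. It is subadditive, and it equals one for a nonnegative matrix of rank one. A \textit{pseudo-density of degree $m$} is a function $D:\{0,1\}^m\to\R$ with $\E D=1$ and $\E[Dp^2]\ge0$ for all polynomials $p$ of degree at most $m/2$, where expectations are uniform over the cube.

\begin{theorem}[Lee et al.\ 2015, building on Grigoriev 2001]\label{thm:lrs}
There is an absolute constant $\gamma>0$ such that the following hold for every odd $m\ge3$.

\noindent(i) There is a pseudo-density $D$ of degree $m$ with $\|D\|_\infty\le m^{3/2}$ and $\E[D(y)(\sum_iy_i-m/2)^2]=0$.

\noindent(ii) Let $f:\{0,1\}^m\to[0,1]$ and $\epsilon\in(0,1]$, and suppose $\E[Df]<-\epsilon$ for a pseudo-density $D$ of degree $m$. For $k\ge2m$, the matrix with entries $f(y_I)$, indexed by $m$-subsets $I\subset\{1,\dots,k\}$ and $y\in\{0,1\}^k$, has psd rank at least
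\[
\Big(\frac{\gamma\,\epsilon\,k}{m^3\|D\|_\infty\log k}\Big)^{m/4}
\Big(\frac{\epsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\E f}.
\]
\end{theorem}

\subsection{Encoding a Formula by a Monotone Map}\label{sec:gadget}
To show that a polynomial map $F$ is monotone on a convex set $X$, it suffices to show that $\ip{\nabla F(x)\dot x}{\dot x}\ge0$ for all $x\in X$ and $\dot x\in X-X$. Dotted symbols always denote components of such a direction.

For a formula $\varphi$ in $\ell$ variables, let $C_\varphi$ be the polyhedral cone of all nonnegative $a=(s,p,p')\in\R\times\R^\ell\times\R^\ell$ such that $p_i+p_i'=s$ for every $i$ and, for every clause,
\[
\sum_{i\text{ occurs positively}}p_i+\sum_{i\text{ occurs negatively}}p_i'\ \ge\ s.
\]
Define a quadratic map $\Gamma$ on $\R^{2\ell+1}$ whose $s$-component is zero and whose $(p_i,p_i')$-components are
\[
\big(2p_ip_i'-(p_i')^2,\ \ 2p_ip_i'-p_i^2\big).
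\]
Finally, let $\mathcal E(a,\dot a)\triangleq\sum_i\big(p_i'\dot p_i^2+p_i(\dot p_i')^2\big)$ and $\rho(\alpha)\triangleq\sum_i\alpha_i(1-\alpha_i)$.

\begin{lemma}\label{lem:gadget}
Let $a\in C_\varphi$ and $\dot a\in C_\varphi-C_\varphi$. Then $\ip{\nabla\Gamma(a)\dot a}{\dot a}=2\mathcal E(a,\dot a)\ge0$. If $s>0$ and $\alpha\triangleq p/s$, the following also hold.

\noindent(i) $\mathcal E(a,\dot a)=s\big(\rho(\alpha)\dot s^2+\|\dot p-\dot s\alpha\|^2\big)$ and $\ip{\Gamma(a)}a=s^3\rho(\alpha)$.

\noindent(ii) If $\rho(\alpha)<\frac12$, there is an $\bar\alpha\in\Sat(\varphi)$ with $\|\alpha-\bar\alpha\|_1\le2\rho(\alpha)$.
\end{lemma}

\begin{proof}
The $i$th block of $\nabla\Gamma$ has diagonal $(2p_i',2p_i)$ and opposite off-diagonal entries $\pm2(p_i-p_i')$. This gives the first claim.

(i) Since $\dot p_i'=\dot s-\dot p_i$, the $i$th term of $\mathcal E/s$ is
\[
(1-\alpha_i)\dot p_i^2+\alpha_i(\dot s-\dot p_i)^2=\alpha_i(1-\alpha_i)\dot s^2+(\dot p_i-\alpha_i\dot s)^2.
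\]
Moreover, $\ip{\Gamma(a)}a=\sum_ip_ip_i'(p_i+p_i')=s^3\rho(\alpha)$.

(ii) Round $\alpha$ to a nearest binary vector $\bar\alpha$. Then $\|\alpha-\bar\alpha\|_1=\sum_i\min\{\alpha_i,1-\alpha_i\}\le2\rho(\alpha)<1$. If $\bar\alpha$ violated a clause, the left side of that clause's inequality would be at most $s\|\alpha-\bar\alpha\|_1<s$, contradicting $a\in C_\varphi$.
\end{proof}

\begin{remark}
Take the monotone quadratic map $F=M\Gamma-e_s$ on $C_\varphi\cap\{s\le1\}$, where $M>0$ and $e_s$ is the unit vector of the coordinate $s$. By Lemma \ref{lem:gadget}, $g(0)=1$ if $\varphi$ is satisfiable, and $g(0)\le\max_{s\ge0}(s-Ms^3/2)\le\sqrt{2/M}$ otherwise. So $g$ is NP-hard to approximate within any constant factor in the setting of Theorem \ref{thm:quad}. Hardness of $g$ alone therefore does not rule out a tractable reformulation.
\end{remark}

\subsection{Hardness of Evaluating Any Convex Gap Function}\label{sec:np}
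Since $h$ is arbitrary, we must control it from both sides, and we use two formulas for this purpose. A satisfying assignment of the first makes $g(0)$ large. A satisfying assignment of the second exhibits the origin as the midpoint of two points where $\bar g$ is small. The map is monotone provided that at least one formula is unsatisfiable.

\begin{theorem}[Hardness of convex $K$-gap functions]\label{thm:np}
Fix an integer $K\ge1$, and assign a convex $K$-gap function $h_{X,F}$ to every cubic problem in any manner. Suppose a polynomial-time algorithm, given $(X,F)$ and a rational $x\in X$, computes $h_{X,F}(x)$ within additive error $1$. Then $\mathrm P=\mathrm{NP}$. This remains true if the algorithm need only handle strongly monotone maps with polynomially bounded condition number.
\end{theorem}

\begin{proof}
Let $R\triangleq32K$ and $\theta\triangleq1/(R^2(R+2))$, and let $\varphi$ and $\psi$ be formulas.

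\textit{Step 1: a quadratic form for $\psi$.} We use a known passage from two-prover games to quadratic maximization (cf.\ Bellare and Rogaway 1995; Dinur and Steurer 2014). Apply Theorem \ref{thm:pcp} to $\psi$. Let $P$ be the set of $w=(w_u)_{u\in U}$ with $w_u\in\R^\Sigma$ and $\|w_u\|_1\le1$. Since $\Sigma$ is fixed, $P$ has polynomially many facets. Let $\Pi_e$ be the linear map that sends the unit vector of each label $j$ to that of $\pi_e(j)$, and let $d_v$ be the degree of $v$. Define a rational matrix $H\succeq0$ by
\[
\|w\|_H^2\triangleq w^THw=\sum_{v\in V}\frac{d_v}{|E|}\Big\|\frac1{d_v}\sum_{e=(u,v)}\Pi_ew_u\Big\|^2.
\]
This convex function attains its maximum over $P$ at a vertex, where each $w_u$ is a signed unit vector and so defines a label. Let $f_{vj}$ be the fraction of edges at $v$ that send these labels to $j$. The squared norm at $v$ is at most $\sum_jf_{vj}^2\le\max_jf_{vj}$. Labeling each $v$ by a maximizing $j$ shows that $\max_P\|w\|_H^2$ is at most the value of the instance. Hence $\|w\|_H^2\le1$ on $P$ in all cases, and $\|w\|_H^2\le\theta$ on $P$ if $\psi$ is unsatisfiable. If $\psi$ is satisfiable, a labeling that satisfies every edge gives a $w^*\in P$ with $\|w^*\|_H=1$.

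\textit{Step 2: the map.} Let $X\triangleq(C_\varphi\cap\{s\le R\})\times P\subset\R^n$. For $x=(a,w)$, define
\[
F_0(x)\triangleq\Big((R+2)\Gamma(a)+\big[(1+s)\|w\|_H^2-1+\tfrac sR\big]e_s,\ \ Hw\Big),
\qquad F(x)\triangleq F_0(x)+\mu x,
\]
where $\mu\triangleq1/(nR^2)$. Note that $\mu|\ip xz|\le1$ for $x,z\in X$. Completing the square in $\dot w$ gives
\begin{align*}
\ip{\nabla F_0(x)\dot x}{\dot x}
&=2(R+2)\mathcal E(a,\dot a)+\big(\|w\|_H^2+\tfrac1R\big)\dot s^2+2(1+s)\dot s\,w^TH\dot w+\|\dot w\|_H^2\\
&\ge2(R+2)\mathcal E(a,\dot a)+\big(\tfrac1R-s(2+s)\|w\|_H^2\big)\dot s^2.
\end{align*}
If $\varphi$ is unsatisfiable, Lemma \ref{lem:gadget} gives $2\mathcal E(a,\dot a)\ge s\dot s^2$, while $s(2+s)\|w\|_H^2\le(R+2)s$. If $\psi$ is unsatisfiable, then $s(2+s)\|w\|_H^2\le R(R+2)\theta=1/R$. In either case the last line is nonnegative, so $F$ is $\mu$-strongly monotone on $X$. The entries of $H$ lie in $[0,1]$, so the Lipschitz constant of $F$ on $X$ is polynomial in $n$.

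\textit{Step 3: the value at the origin.} Suppose exactly one of the two formulas is satisfiable, and let $h=h_{X,F}$. If $\alpha\in\Sat(\varphi)$, take $z=\big(\frac R2(1,\alpha,\mathbf 1-\alpha),0\big)\in X$. By Lemma \ref{lem:gadget}(i),
\[
h(0)\ge g(0)\ge-\ip{F(z)}z=\tfrac R4-\mu\|z\|^2\ge8K-1.
\]
If instead $\psi$ is satisfiable, take $y_\pm=(0,\pm w^*)\in X$. Then $F_0(y_\pm)=(0,\pm Hw^*)$, and the Cauchy-Schwarz inequality gives $\ip{F_0(y_\pm)}{y_\pm-z}\le2$ for all $z\in X$. Thus $\bar g(y_\pm)\le4$, and by convexity
\[
h(0)\le\tfrac12\big(h(y_+)+h(y_-)\big)\le4K.
\]
Consequently, the algorithm's output at the origin is at least $6K$ if and only if $\varphi$ is the satisfiable formula.

\textit{Step 4: deciding satisfiability.} We conclude by the selection argument of Selman (1979); see also Even et al.\ (1984). Given any pair $(\varphi,\psi)$, build $(X,F)$ and run the algorithm at the origin for its polynomial time bound. Select $\varphi$ if it returns a number that is at least $6K$, and select $\psi$ otherwise. If at least one formula is satisfiable, then the selected one is satisfiable. This follows from Step 3 when exactly one is satisfiable. It is automatic when both are, even though $F$ may then fail to be monotone.

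Now start from an arbitrary formula. For each variable in turn, apply the selection to the two formulas obtained by adding a unit clause that fixes this variable. If the initial formula is satisfiable, the resulting assignment satisfies it. Checking this assignment decides satisfiability in polynomial time.
\end{proof}

\subsection{Lower Bounds on the Size of a Reformulation}\label{sec:size}
Theorem \ref{thm:np} leaves open the possibility that small reformulations exist but are hard to find. To exclude it, we embed an arbitrary nonnegative biaffine pairing between the satisfying assignments of two formulas into the gap functions of one cubic problem.

\begin{lemma}\label{lem:univ}
Let $\varphi$ and $\psi$ be formulas in $\ell\ge1$ variables, and let $\sigma(\alpha,\beta)\triangleq(1,\alpha)^TW(1,\beta)$ for an integer matrix $W$. Suppose $\sigma\ge0$ on $\Sat(\varphi)\times\Sat(\psi)$. Then one can construct in polynomial time a $(1/n)$-strongly monotone cubic problem in dimension $n=4\ell+2$, an affine map $\iota:\R^\ell\to\R^n$ and a number $c_0$ such that the following hold.

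\noindent(i) If $\beta\in\Sat(\psi)$, then $\iota(\beta)\in X$ and $\bar g(\iota(\beta))<c_0$.

\noindent(ii) If $\alpha\in\Sat(\varphi)$, $\beta\in\R^\ell$ and $\iota(\beta)\in X$, then $g(\iota(\beta))\ge c_0-3-\sigma(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $X$ consist of all $x=(a,w)$ with $a=(s,p,p')\in C_\varphi$, $w=(t,q,q')\in C_\psi$ and $s,t\le1$. Set
\[
\omega\triangleq1+\textstyle\sum_{i,j}|W_{ij}|,\qquad M_1\triangleq108\,\omega^2\ell,\qquad M_2\triangleq\ell M_1^2,\qquad c_0\triangleq\ell M_2+1.
\]
Let $\Phi(a,w)\triangleq s^2\,(s,p)^TW(t,q)$ and $\nu(w)\triangleq\sum_iq_iq_i'$. Define $F(x)\triangleq F_0(x)+x/n$, where
\[
F_0(x)\triangleq\Big(\nabla_a\Phi+6\omega^2\Gamma(a)+s\big(1+M_1\nu(w)\big)e_s,\ \ -\nabla_w\Phi+M_2\Gamma(w)+\ell M_2e_t\Big).
\]
This map is cubic. Let $\iota(\beta)\triangleq(0,(1,\beta,\mathbf 1-\beta))$.

We first prove that $F_0$ is monotone. In the quadratic form of its Jacobian, the mixed derivatives of $\Phi$ cancel, and $\nabla^2_{w}\Phi=0$. Hence
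\begin{equation}\label{form}
\ip{\nabla F_0(x)\dot x}{\dot x}=\dot a^T\nabla_a^2\Phi\,\dot a+12\omega^2\mathcal E(a,\dot a)+(1+M_1\nu)\dot s^2+M_1s\dot s\dot\nu+2M_2\mathcal E(w,\dot w),
\end{equation}
where $\dot\nu\triangleq\sum_i(q_i'\dot q_i+q_i\dot q_i')$. If $s=0$, the first and fourth terms vanish and the others are nonnegative. So let $s>0$, and put $\alpha=p/s$ and $\delta=\dot p-\dot s\alpha$. Then
\[
\dot a^T\nabla_a^2\Phi\,\dot a=6s\dot s^2\,(1,\alpha)^TW(t,q)+4s\dot s\,(0,\delta)^TW(t,q).
\]
Suppose $t>0$ and put $\beta=q/t$. We claim that $\sigma(\alpha,\beta)\ge-2\omega(\rho(\alpha)+\rho(\beta))$. If $\rho(\alpha)$ and $\rho(\beta)$ are both below $\frac12$, this follows from Lemma \ref{lem:gadget}(ii) and $\sigma(\bar\alpha,\bar\beta)\ge0$. Otherwise it follows from $\sigma\ge-\omega$ on the unit cube. Since $\nu=t^2\rho(\beta)$ and $\rho(\beta)\le\ell$, we also have $t\rho(\beta)\le\sqrt{\ell\nu}$. Therefore
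\begin{equation}\label{hess}
\dot a^T\nabla_a^2\Phi\,\dot a\ \ge\ -12\omega s\rho(\alpha)\dot s^2-12\omega\sqrt{\ell\nu}\,\dot s^2-4\omega s|\dot s|\,\|\delta\|,
\end{equation}
and this holds trivially when $t=0$. The Cauchy-Schwarz inequality gives $\dot\nu^2\le\ell\,\mathcal E(w,\dot w)$. Using $s\le1$ and Young's inequality $\zeta\zeta'\le\frac13\zeta^2+\frac34(\zeta')^2$, we obtain
\begin{align*}
12\omega\sqrt{\ell\nu}\,\dot s^2&\le\tfrac13\dot s^2+M_1\nu\dot s^2,\\
4\omega s|\dot s|\,\|\delta\|&\le\tfrac13\dot s^2+12\omega^2s\|\delta\|^2,\\
M_1s|\dot s\dot\nu|&\le\tfrac13\dot s^2+\tfrac34M_2\mathcal E(w,\dot w).
\end{align*}
By Lemma \ref{lem:gadget}(i), $12\omega^2\mathcal E(a,\dot a)\ge12\omega s\rho(\alpha)\dot s^2+12\omega^2s\|\delta\|^2$. Substituting these bounds and \eqref{hess} into \eqref{form} shows that \eqref{form} is nonnegative. Thus $F$ is $(1/n)$-strongly monotone.

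(i) Let $\beta\in\Sat(\psi)$ and $y=\iota(\beta)\in X$. The $a$-component of $F_0(y)$ is zero, and its $w$-component is $M_2(\ell,\,\beta-\mathbf 1,\,-\beta)$. For every $x\in X$,
\[
\ip{F_0(y)}x=M_2\sum_i\big(t-(1-\beta_i)q_i-\beta_iq_i'\big)\ge0,
\]
and this expression equals $\ell M_2$ at $x=y$. Also $\ip yx\ge0$. Hence $\bar g(y)\le\ell M_2+(\ell+1)/n<c_0$.

(ii) Let $z=((1,\alpha,\mathbf 1-\alpha),0)\in X$. Lemma \ref{lem:gadget}(i) gives $\ip{F_0(z)}z=1$, and $\ip{F_0(z)}{\iota(\beta)}=\ell M_2-\sigma(\alpha,\beta)$. Since $\ip z{\iota(\beta)}=0$ and $\|z\|^2\le n$,
\[
g(\iota(\beta))\ge\ip{F(z)}{\iota(\beta)-z}\ge\ell M_2-\sigma(\alpha,\beta)-2=c_0-3-\sigma(\alpha,\beta).\qedhere
\]
\end{proof}

A \textit{conic reformulation of size $r$} is an expression of a convex gap function in the form
\begin{equation}\label{conic}
h(x)=\inf_u\big\{c(x,u):\ \mathcal M_0(x,u)\in\mathbb S_+^r,\quad \mathcal M_j(x,u)\in\mathcal K_j,\ \ j=1,\dots,r\big\}.
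\end{equation}
Here $c$ and the $\mathcal M_j$ are affine, the $\mathcal K_j\subset\R^3$ are arbitrary closed convex cones, and the constraints are feasible exactly when $x\in X$. The coefficients and the dimension of $u$ are unrestricted. This covers any mixture of linear, second-order, semidefinite, exponential and power cone constraints. By Theorem \ref{thm:quad}, quadratic problems have conic reformulations whose size is linear in $n$ plus the number of constraints of $X$.

\begin{theorem}[Size of reformulations of cubic problems]\label{thm:size}
\mbox{}

\noindent(i) For infinitely many $n$, there is an explicit strongly monotone cubic problem in dimension $n$, with $\mathcal O(n)$ constraints and polynomially bounded coefficients and condition number, such that every conic reformulation has size $2^{\Omega(n^{1/14})}$.

\noindent(ii) For every language $\mathcal L\in\mathrm{NP}\cap\mathrm{coNP}$, there is a polynomial-time constructible sequence of strongly monotone cubic problems with the following property. If some convex gap functions for these problems can be evaluated within additive error $1$ by Boolean circuits of polynomial size, then $\mathcal L$ has circuits of polynomial size. In particular, this applies to the decision version of integer factoring.
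\end{theorem}

\begin{proof}
(i) Let $m\ge3$ be odd, $k=m^7$ and $\ell=k^2$. Let $\varphi=\psi$ be the formula with $\mathcal O(\ell)$ clauses stating that $\beta_{ij}=\beta_{ii}\wedge\beta_{jj}$ for all $i\ne j$. Its satisfying assignments are the matrices $\mathbf 1_J\mathbf 1_J^T$ with $J\subset\{1,\dots,k\}$. Define
\[
\sigma(\alpha,\beta)\triangleq32\sum_{i,j}\alpha_{ij}\beta_{ij}-32m\sum_i\alpha_{ii}\beta_{ii}+8(m^2-1).
\]
At the assignments given by sets $I$ and $J$, this equals
\[
\sigma_{IJ}\triangleq32\big((|I\cap J|-m/2)^2-\tfrac14\big),
\]
which is nonnegative because $m$ is odd. Lemma \ref{lem:univ} yields a problem in dimension $n=4m^{14}+2$ with the stated properties. From now on we use only the rows with $|I|=m$.

We first bound the psd rank of $[\sigma_{IJ}+4]$ from below. This matrix is $32m^2$ times the matrix of Theorem \ref{thm:lrs}(ii) for
\[
f(y)\triangleq m^{-2}\big((\textstyle\sum_iy_i-m/2)^2-\tfrac18\big)\in[1/(8m^2),1].
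\]
The pseudo-density of Theorem \ref{thm:lrs}(i) has $\E[Df]=-1/(8m^2)$, so we may take $\epsilon=1/(9m^2)$. The psd rank is then at least $\big(\gamma\sqrt m/(63\log m)\big)^{m/4}m^{-\mathcal O(1)}$, which exceeds $2^m$ for large $m$.

Next we bound it from above, given a reformulation \eqref{conic}, by the factorization argument of Gouveia et al.\ (2013). Let $\mathcal D$ be the convex set of pairs $(\beta,u)$ such that $(\iota(\beta),u)$ is feasible. By Lemma \ref{lem:univ}(ii) and $h\ge g$, the affine function
\[
\Lambda_I(\beta,u)\triangleq c(\iota(\beta),u)-c_0+3+\sigma(\mathbf 1_I\mathbf 1_I^T,\beta)
\]
is nonnegative on $\mathcal D$. Restrict to the affine hull of $\mathcal D$, and replace each cone by its smallest face that contains the image of $\mathcal D$. Slater's condition then holds. Conic duality gives, on $\mathcal D$,
\[
\Lambda_I=\eta_I+\tr(Z_I\mathcal M_0)+\sum_{j=1}^r\ip{z_{Ij}}{\mathcal M_j},
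\]
where $\eta_I\ge0$, $Z_I\succeq0$, and every term of the sum is nonnegative on $\mathcal D$. By Lemma \ref{lem:univ}(i) and $h\le\bar g$, for each $J$ there is a point $(\mathbf 1_J\mathbf 1_J^T,u_J)\in\mathcal D$ with objective value $c_J\le c_0$. Evaluating at this point gives
\begin{equation}\label{fact}
\sigma_{IJ}+3=(c_0-c_J)+\eta_I+\tr(Z_IZ_J')+\sum_{j=1}^rN^{(j)}_{IJ},
\end{equation}
where $Z_J'\in\mathbb S_+^r$ and each $N^{(j)}$ is a nonnegative matrix of rank at most three. All terms in \eqref{fact} are nonnegative, so the entries of $N^{(j)}$ are at most $8m^2$.

Fix $j$ and let $\zeta=1/(3r)$. Equip the column space of $N^{(j)}$ with the norm $\|\cdot\|_\infty$. By the usual volume bound, some set of at most $(1+16m^2/\zeta)^3$ columns is a $\zeta$-net for all the columns. Take an Auerbach basis $f_1,f_2,f_3$ of this space, padded with zero vectors if necessary. Then $\|f_i\|_\infty\le1$, and every column equals a net column plus $\sum_i\lambda_if_i$ with $|\lambda_i|\le\zeta$. Moreover,
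\[
3\zeta\mathbf 1+\sum_{i=1}^3\lambda_if_i=\sum_{i=1}^3\Big[\frac{\zeta+\lambda_i}2(\mathbf 1+f_i)+\frac{\zeta-\lambda_i}2(\mathbf 1-f_i)\Big].
\]
Hence adding $1/r$ to every entry of $N^{(j)}$ gives a sum of at most $(1+48rm^2)^3+6$ nonnegative matrices of rank at most one. Summing over $j$ in \eqref{fact} shows that $[\sigma_{IJ}+4]$ has psd rank $\mathcal O(r^4m^6)$. Comparing the two bounds yields $r=2^{\Omega(m)}=2^{\Omega(n^{1/14})}$.

(ii) For each input length $k$, the Cook-Levin construction gives formulas $\varphi$ and $\psi$ of polynomial size with the following property. A string $y\in\{0,1\}^k$, placed in the first $k$ variables, extends to an element of $\Sat(\varphi)$ exactly when $y\notin\mathcal L$, and to an element of $\Sat(\psi)$ exactly when $y\in\mathcal L$.

Add a new variable $o$ to $\psi$. Replace each clause $B$ by the two clauses $o\vee B$ and $\neg o\vee B'$, where $B'$ is $B$ with all variables other than the first $k$ negated. Pad both formulas with unused variables to a common length $\ell$. The property above is preserved, and $\Sat(\psi)$ is now closed under flipping all bits after the first $k$. Define
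\[
\sigma(\alpha,\beta)\triangleq8\Big(\sum_{i=1}^k(\alpha_i+\beta_i-2\alpha_i\beta_i)-1\Big).
\]
This is nonnegative on $\Sat(\varphi)\times\Sat(\psi)$, because the first $k$ bits of the two assignments cannot all agree. Apply Lemma \ref{lem:univ}, let $h$ be any convex gap function, and put $x_y\triangleq\iota(y,\frac12,\dots,\frac12)$.

If $y\in\mathcal L$, then $x_y$ is the midpoint of two points of $\iota(\Sat(\psi))$, so $x_y\in X$ and $h(x_y)<c_0$. If $y\notin\mathcal L$ and $x_y\in X$, then Lemma \ref{lem:univ}(ii), applied to an $\alpha$ that extends $y$, gives $h(x_y)\ge c_0+5$. Thus one test of the constraints of $X$ and one approximate evaluation of $h$ decide whether $y\in\mathcal L$.
\end{proof}

The use of factoring in part (ii) parallels the cryptographic obstructions to interpolation in proof complexity (Kraj\'i\v{c}ek and Pudl\'ak 1998). We next transfer the lower bounds to games.

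\begin{corollary}[Two-player games]\label{cor}
The lower bounds of Theorems \ref{thm:np} and \ref{thm:size} also hold for strongly monotone two-player Nash games on a product of polytopes, with quartic costs that are convex and quadratic in each player's own strategy.
\end{corollary}

\begin{proof}
Take one of the problems constructed above, with modulus $\mu$ and a polynomial bound $L$ on its Lipschitz constant, and let $M=L^2/\mu$. Let the players choose $x,y\in X$, with costs $\frac M2\|x-y\|^2$ and $\frac M2\|x-y\|^2+\ip{F(x)}y$. The map of the game is $\big(M(x-y),\,M(y-x)+F(x)\big)$. For two strategy pairs that differ by $(\dot x,\dot y)$, its monotonicity pairing is at least
\[
M\|\dot x-\dot y\|^2+\mu\|\dot x\|^2-L\|\dot x\|\,\|\dot x-\dot y\|\ \ge\ \tfrac M2\|\dot x-\dot y\|^2+\tfrac\mu2\|\dot x\|^2.
\]
At $(x,x)$, the primal gap of the game equals $\bar g(x)$. Testing with the points $(z,z)$ shows that its dual gap is at least $g(x)$. So any convex $K$-gap function for the game, restricted to the diagonal, is one for VI$(X,F)$.
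\end{proof}

\begin{remark}
For a zero-sum game with a convex-concave polynomial cost of any fixed degree, the duality gap is a convex gap function, and the ellipsoid method evaluates it in polynomial time. Corollary \ref{cor} therefore separates general-sum monotone games from zero-sum games unless $\mathrm P=\mathrm{NP}$. The difficulty of recognizing monotonicity does not explain this separation, since recognizing convexity of a quartic is already NP-hard (Ahmadi et al.\ 2013).
\end{remark}

\section{AN ILLUSTRATIVE EXAMPLE}
We solve \eqref{sdp} by hand along a segment for a small stochastic game. Two players choose $x_1,x_2\in[-1,1]$ and minimize $\E[\frac12x_1^2+x_1(\xi x_2^2-1)]$ and $\frac12x_2^2$, where $\E[\xi]=1$. Then
\[
F(x)=\begin{bmatrix}x_1+x_2^2-1\\x_2\end{bmatrix},\qquad
S(x)=\begin{bmatrix}1&x_2\\x_2&1\end{bmatrix}\succeq0,
\]
and the equilibrium is $(1,0)$. The game is neither potential nor zero-sum, and the sampled map is not monotone when $|\xi|>1$. The primal gap is not convex, since $\bar g(-1,x_2)=4+|x_2|-x_2^2$.

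When $x_2=0$, it is optimal to take $Y_{11}=x_1^2$ and $Y_{12}=0$. Eliminating $\tau$ and $\lambda$ leaves
\[
h(x_1,0)=\min_{Y_{22}\ge0}\Big\{-x_1+\tfrac12(x_1^2+Y_{22})+\tfrac12(x_1+Y_{22})^2+|1-x_1-Y_{22}|\Big\}.
\]
The minimizer is $Y_{22}=\max\{\frac12-x_1,0\}$, and so
\[
g(x_1,0)=\tfrac14(1-x_1)^2,\qquad
h(x_1,0)=(1-x_1)^2-\tfrac12\max\{\tfrac12-x_1,0\}^2,\qquad
\bar g(x_1,0)=(1-x_1)^2.
\]
For $x_1<\frac12$, the function $h$ lies strictly between the two classical gap functions.

\section{CONCLUDING REMARKS}
We determined the degree up to which a monotone polynomial SVI over a polytope can always be recast as a tractable convex program that respects the gap functions. For quadratic maps a small semidefinite program suffices. For cubic maps no such reformulation exists in general, unconditionally for conic programs of the form \eqref{conic} and under standard complexity assumptions otherwise. The hard problems have polynomially bounded condition numbers, so the linearly convergent scheme of Nesterov and Scrimali (2011) solves them efficiently. Their tractability thus cannot be explained by an underlying convex program of this kind.

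Our lower bounds concern functions that satisfy Definition \ref{def}. Theorem \ref{thm:np} covers every constant $K$, while Theorem \ref{thm:size} covers $K=1$. We leave open whether all cubic problems have tractable convex $K$-gap functions with $K$ polynomial in $n$.

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Aghassi, M., D. Bertsimas, and G. Perakis. 2006. ``Solving Asymmetric Variational Inequalities via Convex Optimization''. \textit{Operations Research Letters} 34:481--490.
\item Ahmadi, A. A., A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis. 2013. ``NP-Hardness of Deciding Convexity of Quartic Polynomials and Related Problems''. \textit{Mathematical Programming} 137:453--476.
\item Ahmadi, A. A., and J. Zhang. 2022. ``Complexity Aspects of Local Minima and Related Notions''. \textit{Advances in Mathematics} 397:108119.
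\item Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. ``Proof Verification and the Hardness of Approximation Problems''. \textit{Journal of the ACM} 45:501--555.
\item Bellare, M., and P. Rogaway. 1995. ``The Complexity of Approximating a Nonlinear Program''. \textit{Mathematical Programming} 69:429--441.
\item Chen, L., and L. Luo. 2024. ``Near-Optimal Algorithms for Making the Gradient Small in Stochastic Minimax Optimization''. \textit{Journal of Machine Learning Research} 25.
\item Dinur, I., and D. Steurer. 2014. ``Analytical Approach to Parallel Repetition''. In \textit{Proceedings of the 46th ACM Symposium on Theory of Computing}.
\item Even, S., A. L. Selman, and Y. Yacobi. 1984. ``The Complexity of Promise Problems with Applications to Public-Key Cryptography''. \textit{Information and Control} 61:159--173.
\item Facchinei, F., and J.-S. Pang. 2003. \textit{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer.
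\item Fitzpatrick, S. 1988. ``Representing Monotone Operators by Convex Functions''. \textit{Proceedings of the Centre for Mathematical Analysis, Australian National University} 20:59--65.
\item Fukushima, M. 1992. ``Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems''. \textit{Mathematical Programming} 53:99--110.
\item Gouveia, J., P. A. Parrilo, and R. R. Thomas. 2013. ``Lifts of Convex Sets and Cone Factorizations''. \textit{Mathematics of Operations Research} 38:248--264.
\item Grigoriev, D. 2001. ``Complexity of Positivstellensatz Proofs for the Knapsack''. \textit{Computational Complexity} 10:139--154.
\item Helton, J. W., and J. Nie. 2010. ``Semidefinite Representation of Convex Sets''. \textit{Mathematical Programming} 122:21--64.
\item Iusem, A. N., A. Jofr\'e, R. I. Oliveira, and P. Thompson. 2017. ``Extragradient Method with Variance Reduction for Stochastic Variational Inequalities''. \textit{SIAM Journal on Optimization} 27:686--724.
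\item Jalilzadeh, A., and U. V. Shanbhag. 2019. ``A Proximal-Point Algorithm with Variable Sample-Sizes (PPAWSS) for Monotone Stochastic Variational Inequality Problems''. In \textit{Proceedings of the 2019 Winter Simulation Conference}.
\item Juditsky, A., and A. Nemirovski. 2022. ``On Well-Structured Convex-Concave Saddle Point Problems and Variational Inequalities with Monotone Operators''. \textit{Optimization Methods and Software} 37. arXiv:2102.01002.
\item Juditsky, A., A. Nemirovski, and C. Tauvel. 2011. ``Solving Variational Inequalities with Stochastic Mirror-Prox Algorithm''. \textit{Stochastic Systems} 1:17--58.
\item Kraj\'i\v{c}ek, J., and P. Pudl\'ak. 1998. ``Some Consequences of Cryptographical Conjectures for $S^1_2$ and EF''. \textit{Information and Computation} 140:82--94.
\item Lasserre, J. B. 2009. ``Convexity in Semialgebraic Geometry and Polynomial Optimization''. \textit{SIAM Journal on Optimization} 19:1995--2014.
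\item Lee, J. R., P. Raghavendra, and D. Steurer. 2015. ``Lower Bounds on the Size of Semidefinite Programming Relaxations''. In \textit{Proceedings of the 47th ACM Symposium on Theory of Computing}. Full version: arXiv:1411.6317.
\item Nesterov, Y., and A. Nemirovskii. 1994. \textit{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.
\item Nesterov, Y., and L. Scrimali. 2011. ``Solving Strongly Monotone Variational and Quasi-Variational Inequalities''. \textit{Discrete and Continuous Dynamical Systems} 31:1383--1396.
\item Pappalardo, M., G. Mastroeni, and M. Passacantando. 2016. ``Merit Functions: A Bridge Between Optimization and Equilibria''. \textit{Annals of Operations Research} 240:271--299.
\item Raz, R. 1998. ``A Parallel Repetition Theorem''. \textit{SIAM Journal on Computing} 27:763--803.
\item Selman, A. L. 1979. ``P-Selective Sets, Tally Languages, and the Behavior of Polynomial Time Reducibilities on NP''. \textit{Mathematical Systems Theory} 13:55--65.
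\end{list}
\end{document}
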